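# Tight Limits of Well-Conditioned Features in RL under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Sekhari, Krishnamurthy and Sun gave an efficient algorithm for linear Bellman complete MDPs with deterministic dynamics. Its guarantees under inexact regression and inherent Bellman error have no explicit dependence on the number of actions, but they scale with a condition number $\gamma$ of the feature set. We determine how small $\gamma$ can be. Every feature set with $N$ pairwise non-parallel vectors in $\mathbb R^d$ has $\gamma\ge\sqrt{2/\pi}\,N/d$, and an explicit example has $\gamma\le N/d$. We show that null-space exploration pays for $N$ on every feature set, and that a polynomial $\gamma$ makes both determinism and completeness unnecessary. The proof counts hyperplanes by their Gaussian surface area. It also improves the best known column bound for matrices with circuit imbalance $\kappa$ from $O(d^4\kappa)$ to $O(d^2\kappa)$, and gives the bound $O(d^2\Delta)$ for $\Delta$-modular matrices. The exponents in both bounds are optimal.

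## 1 Introduction

Function approximation lets Reinforcement Learning (RL) handle environments that are too large to enumerate. A guarantee for linear function approximation is valuable because it replaces the numbers of states and actions by the feature dimension $d$. When the guarantee involves another parameter, it matters whether that parameter can stay small as the environment grows.

We study this question for the algorithm of Wu et al. (2025). It trusts least squares on the span of the observed features and explores the orthogonal complement with random noise. Under exact linear Bellman completeness and exact regression, its regret is $\mathrm{poly}(d,H)\sqrt T$ for arbitrary action spaces. To tolerate errors, the analysis assumes that *every* linearly independent family of features has least singular value at least $1/\gamma$. An inherent Bellman error $\varepsilon_{\rm B}$ then contributes a term $\varepsilon_{\rm B}\gamma d^{3/2}HT$ to the regret bound. Tabular features have $\gamma=1$. One might hope that rich feature sets, after suitable preconditioning, can have $\gamma=\mathrm{poly}(d)$.

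In this work, we show that the best possible $\gamma$ for $N$ feature directions is $\Theta(N/d)$ (Theorems 1 and 2). Measured by the product $d\gamma$, no representation improves on one-hot features by more than a factor $1.26$. We then show that the dependence on $N$ comes from the algorithm and not only from its analysis (Theorems 3 and 4). Conversely, when $\gamma$ is polynomial, a variant of tabular Q-learning handles stochastic dynamics without completeness (Theorem 5).

The key idea is to count *hyperplanes*. The hyperplanes orthogonal to the features cut $\mathbb R^d$ into cones. Good conditioning makes every cone wide, and a wide cone has little Gaussian surface area relative to its measure. Each hyperplane contributes the same surface area, so there are few of them. This argument also improves the known bounds for the column number problem of discrete optimization (Corollary 1).

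## 2 Related Works

**Efficient RL under Linear Bellman Completeness.** Golowich and Moitra (2024) give an efficient algorithm for a constant number of actions. For deterministic dynamics, Mhammedi et al. (2026) remove the optimization oracle over the whole feature set that Wu et al. require. Fan (2026) handles stochastic dynamics and arbitrary finite action sets under a coefficient bound. These three works assume exact completeness and do not study $\gamma$.

**Misspecification and Realizability.** Without computational constraints, inherent Bellman error needs to be amplified by only a $\sqrt d$ factor in the dimension (Zanette et al., 2020). Linearity of $Q^\star$ alone can require exponentially many samples (Weisz et al., 2021). Our Theorem 5 adapts the Q-learning analysis of Jin et al. (2018), which Dong et al. (2019) extended to aggregated states.

**Column Number Bounds.** Heller (1957) showed that a unimodular matrix of rank $d$ has at most $d(d+1)/2$ non-parallel columns. For $\Delta$-modular matrices, Lee et al. (2023) proved the bound $O(d^2\Delta^2)$, and Averkov and Schymura (2023) proved $O(d^4\Delta)$.

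The closest work is Dadush et al. (2025). They prove $N\le\pi d^4\kappa$ for real matrices with circuit imbalance $\kappa$ and rank $d\ge4$, using a Sylvester–Gallai theorem, and they leave the right bound open. Their result already implies $\gamma=\Omega(N/d^4)$. When $d$ is very large compared with $\kappa$ or $\Delta$, matroid methods give bounds sharper than ours (Geelen et al., 2021; Paat et al., 2024).

The idea of bounding the surface-to-volume ratio of a cone by a condition measure comes from work on polyhedral diameters (Bonifas et al., 2014; Dadush and Hähnle, 2016). We apply it to the chambers of a hyperplane arrangement.

## 3 Preliminaries

We consider episodic MDPs with horizon $H$ and a known feature map $\phi$. The set $\Phi=\{\phi(s,a)\}$ lies in the Euclidean unit ball and spans $\mathbb R^d$. We write $\|\theta\|_\Phi=\sup_{\phi\in\Phi}|\langle\theta,\phi\rangle|$ and
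$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^\star(s_{t,1})-V^{\pi_t}(s_{t,1})\big).$$

**Definition 1 (Inherent Bellman error).** An MDP with linear mean rewards has inherent Bellman error at most $\varepsilon$ if, for every $\theta$, there is a vector $\mathcal T\theta$ such that for all $(s,a)$,
$$\Big|\langle\mathcal T\theta,\phi(s,a)\rangle-\mathbb E_{s'\mid s,a}\max_{a'}\langle\theta,\phi(s',a')\rangle\Big|\le\varepsilon\|\theta\|_\Phi .$$
It is *linear Bellman complete* if $\varepsilon=0$.

Definition 3 of Wu et al. puts a constant $\varepsilon_{\rm B}$ on the right side, and also allows reward error $\varepsilon_{\rm B}$. Scaling $\theta$ shows that this leaves room only for reward error. We use the scale-invariant form so that transitions can be misspecified.

**Assumption 1 (Wu et al., Assumption 4).** For all $r\le d$ and $\phi_1,\dots,\phi_r\in\Phi$, every nonzero eigenvalue of $\sum_i\phi_i\phi_i^\top$ is at least $1/\gamma^2$.

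**Definition 2 (Feature directions).** $N=N(\Phi)$ is the number of lines through the origin that contain a nonzero feature.

A convex set has at most two extreme points on a line. Hence the features available at any one state have at most $2N$ extreme points, and a greedy policy needs no other actions.

### 3.1 Other Condition Measures in the Literature

A *basis* is an invertible $d\times d$ matrix $B$ with columns in $\Phi$. Define
$$\gamma(\Phi)=\sup_B\|B^{-1}\|_{\rm op},\qquad \chi_p(\Phi)=\sup_{B,\ \phi\in\Phi}\|B^{-1}\phi\|_p .$$
The least constant in Assumption 1 is $\gamma(\Phi)$. Indeed, discarding dependent features can only lower the least nonzero eigenvalue, and so can completing an independent family to a basis.

The quantities $\chi_p$ are invariant under invertible linear maps, and
$$\chi_\infty\le\chi_2\le\gamma,\qquad \chi_1\le\sqrt d\,\chi_2,\qquad\chi_1\le d\,\chi_\infty. \tag{1}$$
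Wu et al. remark that their analysis uses only the bound $\|\phi\|_{\Sigma^\dagger}\le\gamma$. Taking $\Sigma=BB^\top$, this weaker condition still implies $\chi_2\le\gamma$.

The *circuit imbalance* $\kappa$ of a matrix is the largest absolute ratio of two nonzero coefficients in a minimal linear dependence among its columns, or $1$ if there is none. Minimal dependences are exactly the expansions of non-basis columns in a basis, up to scale. So $\kappa=\chi_\infty$.

### 3.2 Null Space Randomization

At each layer $h$, the algorithm of Wu et al. is greedy with respect to
$$\overline Q(s,a)=\langle\hat\omega+\xi^{\rm R}+\hat\theta+\xi^{\rm P},\phi(s,a)\rangle .$$
We use only the following properties.

- $\hat\theta$ minimizes the total squared error in predicting the next layer's values $\overline V$, subject to $\|\theta\|_\Phi\le W_h$. An *$\varepsilon_1$-approximate oracle* may return any feasible point whose loss is within $\varepsilon_1^2$ of the minimum.
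- $\xi^{\rm P}$ is orthogonal to all features observed so far at layer $h$.
- The reward estimate satisfies $\|\hat\omega\|_\Phi\le2$.
- Given the past, $\langle\xi^{\rm R},\phi\rangle$ is a centered Gaussian with variance at most $d\sigma_{\rm R}^2$. This follows from their initialization by a D-optimal design.

The *known-reward version* (their Appendix B) replaces $\hat\omega+\xi^{\rm R}$ by the true reward parameter.

## 4 Lower Bound

This section states the main result and a matching example. Appendix A gives a proof overview, and Appendix B gives the full proofs.

**Theorem 1 (Lower Bound on Conditioning).** Every feature set satisfies
$$N\le\sqrt{\pi/2}\;d\,\min\{\gamma,\chi_1\}.$$

The theorem limits the robust guarantees of Wu et al. in three ways.

First, the term $\varepsilon_{\rm B}\gamma d^{3/2}HT$ in their Theorem 3 is at least $0.79\,\varepsilon_{\rm B}N\sqrt d\,HT$. It is therefore at least linear in the number of extreme actions. It exceeds the trivial bound $HT$ once $N\ge1.26/(\varepsilon_{\rm B}\sqrt d)$.

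Second, replacing $\gamma$ by the smaller quantity $\chi_2$ does not remove this dependence. By (1), the term remains at least $0.79\,\varepsilon_{\rm B}NHT$.

Third, preconditioning or enlarging the features does not help. Suppose a feature map $\psi$ of dimension $D$ can represent every linear function of $\phi$. Then $\phi$ is a linear image of $\psi$, so $\psi$ has at least $N$ directions. Its condition number is therefore at least $0.79\,N/D$.

**Theorem 2 (Matching Example).** For even $d$ and every integer $m\ge2$, there are $N=dm/2$ pairwise non-parallel unit vectors in $\mathbb R^d$ with
$$\gamma=\frac1{\sqrt2\,\sin(\pi/(2m))}\le\frac Nd,\qquad\chi_1\le\sqrt2\,\gamma .$$
For all $N\ge d\ge2$, there is a feature set with $N$ directions, $\gamma\le2N/d$ and $\chi_1\le3N/d$.

As $m\to\infty$, the ratio $d\gamma/N$ tends to $2\sqrt2/\pi\approx0.90$. The lower bound is $\sqrt{2/\pi}\approx0.80$, so even the constant in Theorem 1 is within 13% of optimal.

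## 5 Consequences for Learning

A large $\gamma$ makes an upper bound weak, but does not by itself make an algorithm fail. We now show that null-space exploration does fail, on every feature set with many directions. Proofs are in Appendix C.

In Sections 5.1 and 5.2, $\Phi$ is any compact feature set containing $0$, which represents an idle action. We allow rewards in $[-1,1]$ there, since a symmetric feature set admits no nonzero nonnegative linear reward.

### 5.1 Learning with an Approximate Regression Oracle

**Theorem 3 (Regret with Approximate Oracle).** Let $M=3+\sigma_{\rm R}\sqrt{2d\log T}$. Suppose that $W_1\ge M$ and $\varepsilon_1\chi_2>M$. Then there are a deterministic linear Bellman complete MDP with feature set $\Phi$ and $H=1$, a fixed sequence of initial states, and an $\varepsilon_1$-approximate oracle for which null space randomization has
$$\mathrm{Reg}_T\ge(T-d)/2 .$$
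The condition on $\chi_2$ holds whenever $\varepsilon_1N\ge2d^{3/2}M$.

The parameters of Wu et al. satisfy $W_1\ge M$ and $M=O(d\log T)$. Their algorithm thus needs precision $\varepsilon_1=O(d^{5/2}\log T/N)$. If there are infinitely many directions, no positive precision suffices against a worst-case oracle.

**Remark 1.** Take $\Phi=\{0,e_1,e_2,(\cos\delta,\sin\delta)\}$ with $\delta=T^{-1/4}$, and let $\varepsilon_1=1$. Then $\gamma$ and $\chi_2$ are $\Theta(T^{1/4})$, and the proof works with the reward $\langle e_2,\phi\rangle\in[0,1]$. So the $\varepsilon_1\gamma\sqrt T$ term in Theorem 2 of Wu et al. does not extend to arbitrary initial states. Their proof counts only once an optimism slack of order $\varepsilon_1\gamma H$ that is incurred in every episode. This slack vanishes with an exact oracle.

### 5.2 Learning with Inherent Bellman Error

**Theorem 4 (Regret with Inherent Bellman Error).** Let $\varepsilon>0$ and $\rho=\min\{1,\varepsilon N/(3d)\}$. There is a deterministic MDP with $H=2$ and inherent Bellman error at most $\varepsilon$, whose first-layer features are $\Phi$ and whose second layer uses one additional coordinate, with the following property.

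Run the known-reward version of null space randomization with an exact oracle, any $W_1\ge1$, and any null-space noise. On a fixed sequence of initial states,
$$\mathrm{Reg}_T\ge\rho\,(T-d).$$
For i.i.d. initial states from a suitable distribution,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\ge\frac{\rho}{e(d+1)(1+\log d)} .$$

Trusting least squares on the span thus amplifies the error by $\Omega(N/d)$, however the features are designed. Theorems 3 and 4 concern this exploration principle, and are not lower bounds against all algorithms.

### 5.3 Learning without Determinism or Completeness

Theorem 1 also has a positive use: features with small $\gamma$ fit into a small table. For $\phi\ne0$, define
$$k(\phi)=\Big\lfloor H\log\frac1{\|\phi\|_2}\Big\rfloor,\qquad\ell(\phi)=e^{k(\phi)/H}\|\phi\|_2\in(e^{-1/H},1],\qquad u(\phi)=\frac{\phi}{\ell(\phi)} .$$
Set $\ell(0)=1$ and $u(0)=0$. We call $u(\phi)$ the *cell* of $\phi$. Features in one cell lie on a common ray and have nearly equal lengths.

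**Algorithm 1 (Q-learning on Rays).** The input is an error level $\zeta$. Let
$$\iota=\log(8H^2d\gamma T^2),\qquad b_n=6\sqrt{H^3\iota/n}+4\zeta,\qquad\alpha_n=\frac{H+1}{H+n}.$$

1. For each layer $h$ and cell $u$, keep a count $n_h(u)$ and a value $q_h(u)$, both initially zero.
2. For a pair $(s,a)$ whose feature has cell $u$ and scale $\ell$, let $Q_h(s,a)=H$ if $n_h(u)=0$. Otherwise let $Q_h(s,a)=\min\{H,\ \ell q_h(u)+b_{n_h(u)}\}$. Let $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$.
3. In each episode, for $h=1,\dots,H$, play a greedy action and observe $(r,s')$. Increment the count of the cell played, call it $n$, and set
$$q_h(u)\leftarrow(1-\alpha_n)q_h(u)+\alpha_n\,\frac{r+V_{h+1}(s')}{\ell}.$$

**Theorem 5 (Regret from Conditioning Alone).** Consider an MDP with finitely many actions, rewards in $[0,1]$, arbitrary stochastic transitions, and arbitrary initial states. Suppose Assumption 1 holds and each $Q_h^\star$ is uniformly within $\zeta$ of a linear function. Then Algorithm 1 has
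$$\mathrm{Reg}_T=O\big(H^3\sqrt{d\gamma T\iota}+\zeta HT\big).$$

Under Definition 3 of Wu et al., backward induction gives $\zeta\le2H\varepsilon_{\rm B}$. The term linear in $T$ is then $O(\varepsilon_{\rm B}H^2T)$, free of both $\gamma$ and $d$. The cost is a factor $\sqrt\gamma$ and a higher power of $H$ in the $\sqrt T$ term.

## 6 Beyond RL: Column Number Bounds

An integer matrix with $d$ rows and rank $d$ is *$\Delta$-modular* if all its $d\times d$ minors have absolute value at most $\Delta$.

**Corollary 1 (Column Numbers).**

(a) A real matrix of rank $d$ with circuit imbalance $\kappa$ has at most $\sqrt{\pi/2}\,d^2\kappa$ nonzero, pairwise non-parallel columns.

(b) A $\Delta$-modular matrix of rank $d$ has at most $1+\sqrt{2\pi}\,d^2\Delta$ distinct columns.

No exponent in either bound can be lowered. The oriented incidence matrix of the complete graph on $d+1$ vertices, with one row deleted, has $\kappa=\Delta=1$ and $d(d+1)/2$ columns. Theorem 2 with $d=2$ gives $N\ge2\kappa$. The matrix $(-\Delta,\dots,\Delta)$ has $2\Delta+1$ columns.

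## 7 Conclusion

The condition number behind robust null space randomization is at least of order $N/d$, and this is attained. The guarantees that rely on it therefore cannot be made independent of the number of actions by any choice of features that preserves the function class. The exact-oracle guarantee of Wu et al. does not use $\gamma$ and is unaffected. We leave open the optimal constant in Theorem 1, and whether Corollary 1(a) can be refined to $O(d^2+d\kappa)$.

## A Proof Overview

Choose one feature $a_i$ in each direction. The *chambers* are the connected components of $\mathbb R^d\setminus\bigcup_ia_i^\perp$. In each chamber $C$ we find a point $x_C$ with $|\langle a_i,x_C\rangle|\ge1$ for all $i$. This point solves a linear system whose matrix is a basis, so its norm is at most $\gamma\sqrt d$.

Let $g$ be a standard Gaussian vector and let $C(g)$ be its chamber. We estimate $\mathbb E\langle x_{C(g)},g\rangle$ in two ways. Cauchy–Schwarz bounds it above by $d\gamma$. Integration by parts turns it into a sum over the walls between chambers, to which every hyperplane contributes at least $\sqrt{2/\pi}$.

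## B Full Proofs for Sections 4 and 6

### B.1 Counting Hyperplanes

Fix nonzero, pairwise non-parallel vectors $a_1,\dots,a_n\in\Phi$ that span $\mathbb R^d$. For a chamber $C$, let $\sigma_i^C\in\{\pm1\}$ be the sign of $\langle a_i,\cdot\rangle$ on $C$.

**Lemma 1 (Deep points).** For every chamber $C$ there are a point $x_C$ and a basis $B$ such that $\sigma_i^C\langle a_i,x_C\rangle\ge1$ for all $i$, and $B^\top x_C\in\{\pm1\}^d$.

**Proof.** The polyhedron $\{x:\sigma_i^C\langle a_i,x\rangle\ge1\text{ for all }i\}$ is nonempty, since it contains a large multiple of any point of $C$. It contains no line, since the $a_i$ span $\mathbb R^d$. It therefore has a vertex $x_C$, at which $d$ linearly independent constraints are tight. Let $B$ consist of the corresponding vectors $a_i$. ∎

**Lemma 2 (Surface area).** For $g\sim\mathcal N(0,I_d)$,
$$\mathbb E\langle x_{C(g)},g\rangle\ge\sqrt{\frac2\pi}\,\sum_{i=1}^n\frac1{\|a_i\|_2}.$$

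**Proof.** Let $f$ be the standard Gaussian density. Since $\nabla f(y)=-yf(y)$, we have $\langle x_C,y\rangle f(y)=-\operatorname{div}(f x_C)(y)$. Apply the divergence theorem to the intersection of $C$ with a ball, and let the radius tend to infinity. The spherical boundary term vanishes, which leaves
$$\int_C\langle x_C,y\rangle f(y)\,dy=\sum_{F\text{ facet of }C}\langle x_C,\nu_F\rangle\int_Ff ,$$
where $\nu_F$ is the inward unit normal. If $F\subseteq a_i^\perp$, then $\nu_F=\sigma_i^Ca_i/\|a_i\|_2$. Lemma 1 then gives $\langle x_C,\nu_F\rangle\ge1/\|a_i\|_2$.

Now sum over the chambers. The hyperplanes are distinct, so almost every point of $a_i^\perp$ lies on no other hyperplane. Such a point lies on a facet of exactly two chambers. Since $\int_{a_i^\perp}f=(2\pi)^{-1/2}$, the total is at least $\sum_i2(2\pi)^{-1/2}/\|a_i\|_2$. ∎

We say that $\Phi$ is in *John position* if it lies in the unit ball and $\|x\|_2\le\sqrt d\,\|x\|_\Phi$ for all $x$.

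**Lemma 3 (Weighted count).** We have
$$\sum_{i=1}^n\frac1{\|a_i\|_2}\le\sqrt{\pi/2}\;d\gamma .$$
If $\Phi$ is in John position, the same bound holds with $\chi_1$ in place of $\gamma$.

**Proof.** By Lemma 1, $x_C=B^{-\top}z$ for some $z\in\{\pm1\}^d$. Hence $\|x_C\|_2\le\sqrt d\,\gamma$.

Also, $|\langle x_C,\phi\rangle|=|\langle z,B^{-1}\phi\rangle|\le\chi_1$ for every $\phi\in\Phi$. In John position this gives $\|x_C\|_2\le\sqrt d\,\chi_1$.

Both claims now follow from Lemma 2, because
$$\mathbb E\langle x_{C(g)},g\rangle\le\max_C\|x_C\|_2\cdot\mathbb E\|g\|_2\le\sqrt d\,\max_C\|x_C\|_2 .\qquad∎$$

### B.2 Main Steps of the Proofs

**Proof of Theorem 1.** Since $\|a_i\|_2\le1$, Lemma 3 gives $n\le\sqrt{\pi/2}\,d\gamma$ for every finite spanning family of non-parallel features. This bounds $N$. For the second bound, put $\Phi$ in John position using Lemma 5. This changes neither $N$ nor $\chi_1$, so Lemma 3 gives $N\le\sqrt{\pi/2}\,d\chi_1$. ∎

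**Proof of Theorem 2.** Split $\mathbb R^d$ into $d/2$ orthogonal planes. In each plane take the vectors $(\cos(\pi j/m),\sin(\pi j/m))$ for $0\le j<m$.

A basis contains exactly two vectors from each plane. Its Gram matrix is block diagonal, with blocks $\begin{pmatrix}1&c\\c&1\end{pmatrix}$ where $|c|\le\cos(\pi/m)$. Equality holds for neighboring vectors. The least eigenvalue over all bases is therefore
$$1-\cos(\pi/m)=2\sin^2(\pi/(2m)),$$
which gives the formula for $\gamma$. Concavity of the sine on $[0,\pi/4]$ gives $\sin(\pi/(2m))\ge\sqrt2/m$, so $\gamma\le m/2=N/d$. The vector $B^{-1}\phi$ has at most two nonzero entries, so $\chi_1\le\sqrt2\,\chi_2\le\sqrt2\,\gamma$.

For general $N\ge d\ge2$, use $k=\lfloor d/2\rfloor\ge d/3$ planes and $m=\lceil N/k\rceil\le4N/d$. Add the last coordinate vector if $d$ is odd. Then delete surplus vectors while keeping a basis. The result has $\gamma\le m/2\le2N/d$ and $\chi_1\le\sqrt2\,\gamma\le3N/d$. ∎

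**Proof of Corollary 1.** For (a), identify the column span with $\mathbb R^d$ and scale all columns by a common factor into the unit ball. Theorem 1 and (1) give $N\le\sqrt{\pi/2}\,d\chi_1\le\sqrt{\pi/2}\,d^2\kappa$.

For (b), let $a_i$ be a primitive integer vector on the $i$-th line spanned by a nonzero column. Let $\Phi$ consist of the columns and the vectors $a_i$. Each $a_i$ is a column divided by a nonzero integer. So all $d\times d$ minors of $\Phi$ are integers of absolute value at most $\Delta$. Cramer's rule gives $\chi_\infty\le\Delta$, and hence $\chi_1\le d\Delta$.

Apply a linear map that puts $\Phi$ in John position. Every nonzero column is still of the form $ja_i$ with $j$ a nonzero integer, and now $|j|\le1/\|a_i\|_2$. By Lemma 3, the number of distinct nonzero columns is at most
$$2\sum_i\frac1{\|a_i\|_2}\le\sqrt{2\pi}\,d^2\Delta .\qquad∎$$

## C Full Proofs for Section 5

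### C.1 Regret Lower Bounds

**Lemma 4 (A direction hidden from a basis).** Let $\Phi$ be compact, let $(p,q)$ be $(2,2)$ or $(1,\infty)$, and let $0<L_0<\chi_p$. There are a basis $B$, a feature $\phi^\star\in\Phi$, and a vector $w$ such that
$$\|w\|_\Phi=\langle w,\phi^\star\rangle=1,\qquad0<\|B^\top w\|_q<1/L_0 .$$

**Proof.** Choose $B$ with $L:=\max_{\phi\in\Phi}\|B^{-1}\phi\|_p>L_0$, and let $\phi^\star$ attain the maximum. Choose $z$ with $\|z\|_q=1$ and $\langle z,B^{-1}\phi^\star\rangle=L$. By Hölder's inequality, $w=B^{-\top}z/L$ has the stated properties. ∎

Both lower bounds use the following first layer. For each $\phi\in\Phi$ there is a state $s_\phi$ at which every action has feature $\phi$. There is also a *test state*, which offers the features $0$ and $\phi^\star$. Write $v_1,\dots,v_d$ for the columns of $B$. The fixed sequence of initial states is $s_{v_1},\dots,s_{v_d}$, followed by the test state in every later episode.

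**Proof of Theorem 3.** Apply Lemma 4 with $p=2$ and $L_0=M/\varepsilon_1$. Let the reward be $\langle w,\phi\rangle$. (The argument needs only a linear reward with value $1$ at $\phi^\star$.) Every action leads to an absorbing state with feature $0$, so completeness holds with $\mathcal T=0$.

Suppose that $t>d$ and that $\phi^\star$ has not yet been played at the test state. The nonzero features in the data are $v_1,\dots,v_d$, once each, and all value-regression targets are zero. The vector $-Mw$ is feasible and has loss $M^2\|B^\top w\|_2^2<\varepsilon_1^2$. Let the oracle return it.

The data span $\mathbb R^d$, so $\xi^{\rm P}=0$. The idle action has $\overline Q=0$, while the other action has
$$\overline Q\le2-M+\langle\xi^{\rm R},\phi^\star\rangle .$$
This is negative unless $\langle\xi^{\rm R},\phi^\star\rangle>\sigma_{\rm R}\sqrt{2d\log T}$, which has conditional probability at most $1/(2T)$. By a union bound, with probability at least $1/2$ the algorithm idles in all $T-d$ test episodes, losing $1$ in each.

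Finally, Theorem 1 and (1) give $\chi_2\ge\sqrt{2/\pi}\,N/d^{3/2}$, which proves the last claim. ∎

**Proof of Theorem 4.** Theorem 1 gives $2\rho/\varepsilon<\chi_1$. Apply Lemma 4 with $p=1$ and $L_0=2\rho/\varepsilon$.

*The MDP.* Embed the first-layer features as $(\phi,0)\in\mathbb R^{d+1}$. The second layer has one state for each $y\in[-1,1]$. Its only feature is $(0,y)$, and it leads to an absorbing state with feature $0$. The reward is the last feature coordinate.

A first-layer pair with feature $\phi$ leads to $y=\rho\langle w,\phi\rangle$. The exceptions are the states $s_{v_i}$, which lead to $y=-\rho\langle w,v_i\rangle$.

*Bellman error.* If $\theta$ has last coordinate $\tau$, let $\mathcal T\theta=(\tau\rho w,0)$. This backup is exact except at the states $s_{v_i}$. There the error is $2|\tau|\rho\,|\langle w,v_i\rangle|\le\varepsilon|\tau|$. Since $(0,1)$ is a feature, $|\tau|$ is at most the supremum norm of $\theta$ over the features. So Definition 1 holds.

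*Regret.* Suppose that every $s_{v_i}$ has been visited and that $\phi^\star$ has not been played at the test state. Since $B^\top w\neq0$, some observed $y$ is nonzero, so all second-layer features lie in the span of that layer's data. The second-layer regression has zero targets and the noise vanishes on the span. Hence $\overline V_2(y)=y$.

At the first layer, $(-\rho w,0)$ is feasible and has zero loss. Every minimizer therefore agrees with it on the span of the data, which is $\mathbb R^d\times\{0\}$. The noise vanishes there too. At the test state, $\phi^\star$ has estimated value $-\rho$ and true value $\rho$, while both values of the idle action are $0$. The algorithm idles and loses $\rho$. The supposition then persists, so $\mathrm{Reg}_T\ge\rho(T-d)$.

*I.i.d. initial states.* Give weight $1$ to each $s_{v_i}$ and weight $\beta=1/(1+\log d)$ to the test state, and normalize. All the $s_{v_i}$ appear before the test state with probability
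$$\prod_{j=1}^d\frac j{j+\beta}\ge\exp\Big(-\beta\sum_{j=1}^d\frac1j\Big)\ge\frac1e .$$
On this event the algorithm loses $\rho$ at every visit to the test state. These visits almost surely have limiting frequency $\beta/(d+\beta)\ge\beta/(d+1)$. Fatou's lemma gives the claim. ∎

### C.2 Proof of Theorem 5

*Number of cells.* Nonzero features have norm at least $1/\gamma$, so $k(\phi)$ is bounded. On each line choose a feature $a_i$ with the largest value of $k$. That line contains at most
$$2\big(1+H\log(1/\|a_i\|_2)\big)\le2H/\|a_i\|_2$$
nonzero cells. By Lemma 3, the total number of cells is $K\le1+\sqrt{2\pi}\,Hd\gamma\le4Hd\gamma$.

*Concentration.* Let $Q_{t,h}$ and $V_{t,h}$ be the estimates at the start of episode $t$. Define
$$\delta_{t,h}=V_{t,h}(s_{t,h})-V_h^\star(s_{t,h}),\qquad g_{t,h}=V_h^\star(s_{t,h})-Q_h^\star(s_{t,h},a_{t,h})\ge0 .$$
Fix $h$ and a cell $u$. Let $t_i$ be the episode of its $i$-th visit and $\ell_i$ the scale of the feature played then. Set
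$$\eta_i=\big(r_{t_i,h}+V^\star_{h+1}(s_{t_i,h+1})-Q_h^\star(s_{t_i,h},a_{t_i,h})\big)/\ell_i ,$$
with $\eta_i=0$ if there is no such visit. These are martingale differences bounded by $eH$. With the weights $\alpha_n^i$ of Lemma 6, Azuma's inequality gives
$$\Pr\Big(\Big|\sum_{i\le n}\alpha_n^i\eta_i\Big|>6\sqrt{H^3\iota/n}\Big)\le2e^{-\iota}.$$
By a union bound over $h$, $u$ and $n\le T$, none of these deviations occurs with probability at least $1-1/T$. We work on this event.

*Optimism.* Let $(s,a)$ have feature $\ell u$. This is $\ell/\ell_i$ times the feature played at $t_i$, and $\ell/\ell_i\le e^{1/H}$. Approximate linearity gives
$$\Big|\frac{\ell}{\ell_i}Q_h^\star(s_{t_i,h},a_{t_i,h})-Q_h^\star(s,a)\Big|\le(e+1)\zeta\le4\zeta .$$
Unrolling the update after $n\ge1$ visits, we obtain
$$\Big|\,\ell q_h(u)-Q_h^\star(s,a)-\sum_{i\le n}\alpha_n^i\frac{\ell}{\ell_i}\,\delta_{t_i,h+1}\Big|\le b_n. \tag{2}$$
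Backward induction on $h$, using (2) and $Q_h^\star\le H$, shows that $Q_{t,h}\ge Q_h^\star$ and $\delta_{t,h}\ge0$ for all $t$ and $h$.

*Summation.* Since the action is greedy, $g_{t,h}+\delta_{t,h}=(Q_{t,h}-Q_h^\star)(s_{t,h},a_{t,h})$. This is at most $H$ on the first visit to a cell. After $n\ge1$ earlier visits, (2) bounds it by
$$2b_n+e^{1/H}\sum_{i\le n}\alpha_n^i\delta_{t_i,h+1}.$$
Let $G_h=\sum_tg_{t,h}$ and $D_h=\sum_t\delta_{t,h}$, and sum over $t$. By Lemma 6, the weights $\alpha_n^i$ attached to any one $\delta_{t_i,h+1}$ total at most $1+1/H\le e^{1/H}$. The terms $n^{-1/2}$ total at most $2\sqrt{KT}$. There are at most $\min\{K,T\}\le\sqrt{KT}$ first visits. Hence
$$G_h+D_h\le E+e^{2/H}D_{h+1},\qquad E:=25\sqrt{H^3\iota KT}+8\zeta T .$$
Multiply by $e^{2(h-1)/H}$ and sum over $h$. The $D_h$ telescope, with $D_1\ge0$ and $D_{H+1}=0$. This gives $\sum_hG_h\le e^2HE$.

By the performance difference identity, $\mathrm{Reg}_T=\mathbb E\sum_hG_h$. The failure event contributes at most $H^2$. Substituting $K\le4Hd\gamma$ completes the proof. ∎

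## D Supporting Lemmas

**Lemma 5 (John, 1948).** For every origin-symmetric convex body $\mathcal K\subset\mathbb R^d$, there is an invertible linear map $A$ such that $A\mathcal K\subseteq\mathbb B_2\subseteq\sqrt d\,A\mathcal K$, where $\mathbb B_2$ is the Euclidean unit ball.

Applied to the closed convex hull of $\pm\Phi$, this puts $A\Phi$ in John position.

**Lemma 6 (Jin et al., 2018, Section 4).** Let $\alpha_n=(H+1)/(H+n)$ and $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. For all $n\ge1$ and $i\ge1$,
$$\sum_{j=1}^n\alpha_n^j=1,\qquad\sum_{j=1}^n(\alpha_n^j)^2\le\frac{2H}n,\qquad\sum_{m=i}^\infty\alpha_m^i=1+\frac1H .$$
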